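# Averaging at the Price of Maximizing: Exact Posterior Sampling from Ambiguous Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest worst-case algorithms for learning the structure of a graphical model are dynamic programs that build each model in many different ways. This redundancy is harmless for maximization, but it distorts the prior in Bayesian averaging. We give a general method for removing it. Suppose a dynamic program has size $N$, and its derivations have size at most $\ell$ and can be put in canonical form in time $T$. We draw an *exact* posterior sample in expected time $NT\cdot\mathrm{poly}(\ell,\log N)$, and approximate the marginal likelihood at similar cost.

On $n$ variables, this gives exact posterior samplers for **Markov equivalence classes** in time $2^n\mathrm{poly}(n)$, which is optimal up to the polynomial factor; for **Bayesian networks of treewidth at most $k$** in time $2^n n^{O(k\log n)}$; and for **decomposable models** in time $4^n\mathrm{poly}(n)$. The sampler is a reversible Markov chain steered by rough estimates of partition functions. Errors in these estimates can slow the chain, but they never bias it.

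## 1 Introduction

Data rarely single out one graphical model, so Bayesian structure learning averages over models according to their posterior probabilities. There are superexponentially many models on $n$ variables, yet dynamic programming finds the most probable one in single-exponential time. The standard bounds are $2^n\mathrm{poly}(n)$ for Bayesian networks (Silander and Myllymäki, 2006), $3^n n^{k+O(1)}$ for networks of treewidth $k$ (Korhonen and Parviainen, 2013), and $O(4^n)$ for decomposable models (Kangas et al., 2014). Can the posterior be sampled as quickly as it can be maximized?

**We show that it can, for every dynamic program built from maxima and sums whose derivations are short and can be canonicalized efficiently.**

### 1.1 The Goal: Each Model Counted Once

Let $V$ be a set of $n$ variables. Under the standard parameter priors, a directed acyclic graph (DAG) $G$ with parent sets $P_v$ has marginal likelihood

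$$w(G)=\prod_{v\in V}\frac{\varphi(P_v\cup\{v\})}{\varphi(P_v)},\tag{1}$$

where $\varphi>0$ is computed from the data and $\varphi(\varnothing)=1$ (Geiger and Heckerman, 2002).

Markov equivalent DAGs describe the same statistical model, and an equivalence class contains between $1$ and $n!$ DAGs. Madigan et al. (1996) therefore proposed placing the prior on equivalence classes. Their posterior is usually explored by Markov chains, whose known mixing guarantees need assumptions on the data (Zhou and Chang, 2023). We know of no published sampler for it with a single-exponential worst-case bound.

### 1.2 The Obstacle: Dynamic Programs Are Ambiguous

Replacing maxima by sums in a dynamic program counts each model once *per derivation*. DAGs are then weighted by their numbers of topological orders (Friedman and Koller, 2003; Koivisto and Sood, 2004). Decomposable graphs are weighted by their numbers of junction tree representations (Kangas et al., 2015).

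Even for DAGs, published corrections raise the base of the exponential. Summation takes time $O(2.985^n)$ (Koivisto and Röyskö, 2020), and sampling takes time $O(2.829^n)$ (Harviainen and Koivisto, 2024). Equivalence classes and treewidth constraints each add a further layer of ambiguity.

### 1.3 Our Contributions

**A general reduction (Section 4).** We turn a dynamic program into an exact sampler whose cost is nearly linear in the size of the program, times the cost of canonicalizing one derivation. A generic canonicalization routine makes the total nearly quadratic. For comparison, the approximation scheme of Meel and de Colnet (2024a) for read-once branching programs has a bound of sixth degree in the size. When programs have exponential size, this degree determines the base.

**Posterior samplers (Section 5).** We obtain the following bounds, with factors polynomial in $n$ omitted. Here $\mathrm{conn}(H)$ is the number of connected vertex sets of a graph $H$.

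| Model space | Published maximization | Exact sampling (this paper) |
|---|---|---|
| Markov equivalence classes | $2^n$ | $2^n$ |
| Classes with skeleton inside $H$ | $\mathrm{conn}(H)$ | $\mathrm{conn}(H)$ |
| Networks of treewidth $\le k$ | $3^n n^{k}$ | $2^n n^{O(k\log n)}$ |
| Decomposable graphs | $4^n$ | $4^n$ |

### 1.4 Paper Organization

Section 2 defines the framework, and Section 3 shows why two natural corrections fail. Section 4 presents the sampler and Section 5 applies it. Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2 Preliminaries

**Circuits.** Models are encoded as subsets $x$ of a finite ground set $E$. Their weights are $w(x)=\prod_{e\in x}\lambda_e$ for given $\lambda_e>0$. A *circuit* is a directed acyclic graph of gates. Each gate $g$ generates a nonempty family $F_g$ of subsets of $E$, with support $\mathrm{supp}(g)=\bigcup_{x\in F_g}x$. There are three kinds of gate.

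- A *leaf* generates one nonempty set, whose weight is part of the input.
- A *union gate* generates the union of its children's families, which may overlap.
- A *product gate* has two children $g_0,g_1$ with disjoint supports. It generates $F_{g_0}\times F_{g_1}:=\{x_0\cup x_1: x_i\in F_{g_i}\}$.

The size $N$ counts gates and wires. Put $Z_g=\sum_{x\in F_g}w(x)$. For the output gate $o$, write $F=F_o$ and $Z=Z_o$. Our target is the distribution $\pi(x)=w(x)/Z$ on $F$.

Zero weights can be allowed when $Z>0$. It suffices to delete the zero-weight leaves and all gates whose families become empty.

**Derivations and parsers.** A *derivation from $g$* is a tree that starts at $g$ and follows one child of each union gate and both children of each product gate. Its leaves are disjoint, and their union belongs to $F_g$. No gate occurs twice in it. Let $\ell$ bound the number of gates in any derivation.

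A *parser* is a rule that picks, for each union gate $g$ and each $x\in F_g$, a child whose family contains $x$. The choice depends only on $(g,x)$. Following the rule gives each $x\in F_g$ a unique *canonical derivation* from $g$, and all subtrees of a canonical derivation are canonical. The parser has *cost* $T\ge1$ if it converts any derivation into the canonical derivation of the same set in time $T$.

The framework covers every dynamic program that uses only maxima and sums. The first part of the next fact is standard (see Jukna, 2015).

**Fact 2.1.** *Suppose a straight-line program with inputs $(\theta_e)_{e\in E}$ and operations $\max$ and $+$ computes $\max_{x\in F}\sum_{e\in x}\theta_e$ for all $\theta\in\mathbb R^E$. After unused gates are removed, reading $\max$ as union and $+$ as product gives a circuit that generates $F$. This circuit has a parser of cost $O(N)$.*

**Model of computation.** Arithmetic operations and comparisons on weights have unit cost. Drawing from an explicitly listed distribution takes time linear in the length of the list. The notation $\widetilde O$ hides factors polynomial in $\ell$ and $\log N$.

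## 3 Pitfalls of Rejection Sampling

One can try to sample from the distorted distribution and correct it at the end.

**Example 3.1 (Global rejection).** Allow only the edges of a fixed perfect matching, and give every DAG weight $1$. There are $2^{n/2}$ classes and $3^{n/2}$ DAGs. The empty graph is $(3/2)^{n/2}$ times more likely under the class posterior than under the DAG posterior. Rejection from an exact DAG sampler therefore needs at least $(3/2)^{n/2}$ proposals on average.

Alternatively, one can correct at each union gate, following Karp and Luby (1983). Choose a child $g'$ with probability proportional to $Z_{g'}$, sample from it recursively, and retry unless the result is canonical.

**Example 3.2 (Local rejection).** The usual dynamic program builds a DAG on $U\subseteq V$ by choosing a sink $v\in U$ and recursing on $U\setminus\{v\}$. If only empty parent sets have positive weight, all $|U|$ choices produce the same graph. Each call then makes $|U|$ recursive calls in expectation. The total cost is at least $n!$, even when every $Z_g$ is known exactly.

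## 4 Removing Ambiguity: A Conditioned Sweep

### 4.1 Main Algorithm

We pass through the circuit from the leaves upward and keep a small random population at each gate. Population sizes are controlled by thresholds $\tau_g\ge0$, which should be of order $Z_g/\ell$.

**Items.** An *item* $\alpha$ is a canonical derivation. Let $g(\alpha)$ be its root gate and $w(\alpha)$ the weight of the set it derives. Let $D(\alpha)$ be the set of its full subtrees, including $\alpha$ itself. These are all items, and $|D(\alpha)|\le\ell$. We identify the items at $o$ with $F$. Listing gates in preorder encodes every item injectively in $B:=\ell\lceil\log_2(N+1)\rceil$ bits.

**Pruning.** Given $\tau$, define the following recursively for each item $\alpha$.

- The *inherited weight* $\bar a(\alpha)$ is $w(\alpha)$ at a leaf. Otherwise it is the product of $a(\beta)$ over the one or two immediate subtrees $\beta$ of $\alpha$.
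- The *level* $j(\alpha)$ is the largest $j\in\{0,\dots,B\}$ with $2^j\bar a(\alpha)\le\tau_{g(\alpha)}$, or $0$ if there is none.
- The *adjusted weight* is $a(\alpha)=2^{j(\alpha)}\bar a(\alpha)$.

Let $\xi$ be a uniformly random polynomial of degree less than $3\ell$ over $\mathrm{GF}(2^B)$. Its values at any $3\ell$ distinct items are independent uniform $B$-bit strings. An item $\alpha$ *passes* if the first $j(\alpha)$ bits of $\xi(\alpha)$ are zero. It *survives* if every item of $D(\alpha)$ passes.

> **Sweep$(\tau,\xi)$.** Process the gates, children first.
> 1. At a leaf, form its one item.
> 2. At a union gate, extend every survivor of every child, and discard the non-canonical derivations.
> 3. At a product gate, combine every pair of survivors of the two children.
> 4. In each case, keep the items that pass, and let $\widehat Z_g$ be the sum of their adjusted weights.

By induction, the sweep keeps exactly the survivors. Its *work* $W$ is the number of derivations it forms. It *overflows* if $W>W_{\max}:=8N(500\ell)^2$, and we stop it as soon as this happens.

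Thresholds are set one height at a time. The height of a gate is its greatest distance to a leaf, which is less than $\ell$.

> **Calibrate.** Let $R$ be the least odd integer above $8\ln(8N)$. For $d=0,\dots,\ell-1$:
> 1. Restrict the circuit to gates of height at most $d$, temporarily with $\tau_g=0$ at height $d$.
> 2. Run $R$ sweeps with independent polynomials. A sweep that overflows reports $0$ at every gate.
> 3. For each $g$ of height $d$, set $\tau_g$ to the median report of $\widehat Z_g$, divided by $60\ell$.

The sampler iterates the following step.

> **Step$(x)$.**
> 1. Obtain $\tau$ from a fresh run of Calibrate.
> 2. Draw $\xi$ uniformly, *conditioned on $x$ surviving*.
> 3. Run Sweep$(\tau,\xi)$. If it overflows, return $x$.
> 4. Otherwise return a survivor $y$ at $o$, chosen with probability $a(y)/\widehat Z_o$.

To implement line 2, draw a uniform passing value for each item of $D(x)$, and then draw a uniform polynomial that interpolates these values. One step always takes time $\widetilde O(NT)$.

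### 4.2 Theoretical Guarantees

**Theorem 4.1 (Mixing).** *The transition matrix $K$ of Step is reversible with respect to $\pi$, and $K(x,y)\ge\pi(y)/16$ for all $x,y\in F$. Hence, from any start, the law after $t$ steps is within total variation distance $(15/16)^t$ of $\pi$.*

**Theorem 4.2 (Main guarantee).** *Given a circuit with a parser of cost $T$, one can:*

1. *draw a sample with law exactly $\pi$, in expected time $\widetilde O(NT)$;*
2. *for $\varepsilon,\delta\in(0,1/2)$, compute a number that lies in $(1\pm\varepsilon)Z$ with probability at least $1-\delta$, in time $\widetilde O(NT\varepsilon^{-2}\log(1/\delta))$.*

Neither bound depends on the weights. Part 2 cannot be made exact in general unless $\#\mathrm P$ is tractable, because counting the solutions of a DNF formula is a special case.

**Overview of analysis.** Survival events are correlated only through shared subtrees. A subtree at $g$ can be exchanged for any other derivation from $g$, and this limits the weight of the models that share it. As a result, forcing one or two models to survive barely changes the expected size or weight of the population. This gives the lower bound on $K$.

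Detailed balance holds for every choice of thresholds, so a failed calibration only wastes a step. Finally, the sweeps use few random bits. We can therefore compute $K$ by brute force on a very rare event and use it to cancel the remaining error.

## 5 Applications to Structure Learning

### 5.1 Markov Equivalence Classes

For $v\notin P$, let $\chi(v,P)=\{S: v\in S\subseteq P\cup\{v\}\}$. The *characteristic imset* of a DAG is $\chi(G)=\bigcup_v\chi(v,P_v)$. Acyclicity makes this union disjoint. We use two published characterizations. For DAGs on the same vertex set, the following are equivalent:

- they are Markov equivalent;
- they have the same skeleton and v-structures (Verma and Pearl, 1990);
- they have the same characteristic imset (Hemmecke et al., 2012).

We give the class of $G$ the weight $\prod_{S\in\chi(G)}\lambda_S$, where $\lambda_S\ge0$. The input consists of the local weights $\prod_{S\in\chi(v,P)}\lambda_S$.

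Möbius inversion gives $\varphi(A)=\prod_{\varnothing\ne S\subseteq A}\lambda_S$, so this form includes (1) with the uniform prior on classes. It also includes edge penalties, by rescaling $\lambda_S$ for $|S|=2$, and in-degree bounds, by setting $\lambda_S=0$ for large $S$.

**Theorem 5.1.** *Let $H$ be a graph on $V$. The posterior over Markov equivalence classes whose skeleton is a subgraph of $H$ can be sampled exactly in expected time $\mathrm{conn}(H)\,\mathrm{poly}(n)$. In particular, the unrestricted posterior can be sampled in expected time $2^n\mathrm{poly}(n)$.*

If $H$ has maximum degree $\Delta$, then $\mathrm{conn}(H)\le(2^{\Delta+1}-1)^{n/(\Delta+1)}+n$ (Björklund et al., 2012), so the base is below $2$. The same proof covers DAGs with arbitrary local weights. For unrestricted classes, the base $2$ is optimal.

**Proposition 5.2.** *Suppose an algorithm queries $\varphi$ and outputs a DAG whose class has law within total variation distance $1/10$ of the class posterior defined by (1). Then it makes $\Omega(2^n)$ queries in expectation on some input.*

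### 5.2 Networks of Bounded Treewidth

The *family* of $v$ is $P_v\cup\{v\}$. The treewidth of a network is that of its moral graph, in which every family is a clique. Bounding it keeps inference in the learned model tractable. Give each DAG the weight $\prod_v w_v(P_v)$, for arbitrary $w_v\ge0$.

**Theorem 5.3.** *For $1\le k<n$, the posterior over DAGs of treewidth at most $k$ can be sampled exactly in expected time $2^n n^{O(k\log n)}$.*

This is $2^{n+o(n)}$ whenever $k=o(n/\log^2n)$. Evaluating the same circuit with maxima finds an optimal network in this time, which improves the base $3$ of Korhonen and Parviainen (2013).

### 5.3 Decomposable Models

A decomposable model is indexed by a chordal graph. Under a hyper Markov prior, its marginal likelihood is the product of $\varphi$ over its maximal cliques divided by the product over its separators (Dawid and Lauritzen, 1993). This equals the product of $\lambda_S$ over its nonempty complete vertex sets $S$.

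**Theorem 5.4.** *The distribution on chordal graphs with these weights can be sampled exactly in expected time $4^n\mathrm{poly}(n)$.*

In all three settings, Theorem 4.2 also approximates the marginal likelihood, at an extra cost factor of $\varepsilon^{-2}\log(1/\delta)$.

## 6 Conclusion

For the model spaces considered here, exact posterior sampling needs no larger exponential than the best published maximization algorithms. Two limitations remain.

- **Polynomial factors.** They are large, especially for exact sampling, and we have not optimized them.
- **Repeated samples.** Each sample needs new passes through the circuit. We do not know whether the general reduction can be amortized over many samples.

## Appendix A: Additional Related Work

**Counting in ambiguous circuits.** Gore et al. (1997) gave a quasi-polynomial approximation scheme, and Arenas et al. (2021) gave a polynomial one for automata. The closest work is that of Meel and de Colnet (2024a,b). They propagate dependent samples along canonical derivations and bound the variance by substitution. Lemma B.1 and the variance bound in Lemma B.2 are weighted forms of their argument. We add the conditioned chain, its mixing bound, exact sampling, and the nearly linear running time.

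**Markov chain techniques.** Sinclair and Jerrum (1989) introduced the principle of using rough counts to steer a reversible chain, so that their errors affect only its speed. Forcing the current sample to survive is the idea of particle Gibbs (Andrieu et al., 2010), for which Andrieu et al. (2018) prove minorization bounds. Our pruning is the classical Russian roulette of Monte Carlo simulation. Göbel et al. (2024) use rare brute-force corrections for exact sampling. Here such a correction is affordable because limited independence shortens the random seed.

**Structure learning.** Tian and He (2009) and Talvitie et al. (2019) sum over and sample DAGs in time $3^n\mathrm{poly}(n)$. The recursion over connected sets is due to Perrier et al. (2008). Chen and Tian (2014) use the sink recursion to list the best equivalence classes. Our other two circuits adapt the recurrences of Korhonen and Parviainen (2013) and Kangas et al. (2014). The stack in Appendix C.3 follows the standard argument that bounds pathwidth in terms of treewidth. Harviainen et al. (2026) obtain a comparable $O((2+\epsilon)^n)$ bound for optimizing polytrees of bounded in-degree.

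## Appendix B: Proofs for Sections 2 and 4

### B.1 Circuit Structure

In a derivation, two subtrees with no common gate lie below different children of some product gate. Their root gates therefore have disjoint supports. In particular, if a derivation of $y$ has a subtree that derives $z$ from $g$, then

$$y\cap\mathrm{supp}(g)=z.\tag{2}$$

**Proof of Fact 2.1.** The derivations of the program produce a finite set $F'\subseteq\mathbb N^E$, and the program computes $\max_{q\in F'}\langle\theta,q\rangle$. Identify sets with their indicator vectors. Then $F'$ and $F$ have the same convex hull. The integer points of this hull are exactly the members of $F$, and all of them are extreme points. Hence $F'=F$. If the two children of a sum shared an input, some vector in $F'$ would have an entry of at least $2$. So their supports are disjoint.

To parse $x\in F_g$, evaluate the program with $\theta_e=1$ for $e\in x$ and $\theta_e=-\infty$ otherwise. Trace back from $g$, always taking the first maximizing child. The result derives a subset of $x$ of size $|x|$, which is $x$ itself. The choice at a gate $g'$ depends only on $x\cap\mathrm{supp}(g')$, and by (2) this is the set derived there. ∎

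**Lemma B.1 (Substitution).** *Let $A$ be a set of items, none of which is a subtree of another. For every gate $h$,*

$$\sum_{\beta:\ g(\beta)=h,\ A\subseteq D(\beta)}w(\beta)\ \le\ Z_h\prod_{\alpha\in A}\frac{w(\alpha)}{Z_{g(\alpha)}}.$$

**Proof.** Let the items of $A$ derive sets $z_i$ from gates $g_i$. Take any $\beta$ in the sum, deriving a set $y$, and take any $z_i'\in F_{g_i}$. Replacing the corresponding subtrees of $\beta$ shows that

$$y':=\Big(y\setminus\bigcup_i z_i\Big)\cup\bigcup_i z_i'\ \in F_h,\qquad w(y')=w(y)\prod_i\frac{w(z_i')}{w(z_i)}.$$

By (2), $z_i'=y'\cap\mathrm{supp}(g_i)$. So $y'$ determines every $z_i'$, then $y$, and then the canonical derivation $\beta$. The map $(\beta,(z_i')_i)\mapsto y'$ is thus injective. Summing $w(y')$ over its domain gives at most $Z_h$, which is the claim. ∎

### B.2 Analysis of One Sweep

In this section, $\widehat Z_g$ and $W$ refer to the sweep run to completion. The definitions give, for every $\tau$ and every item $\alpha$,

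$$a(\alpha)=w(\alpha)\prod_{\gamma\in D(\alpha)}2^{j(\gamma)},\qquad \Pr[\alpha\text{ survives}]=\frac{w(\alpha)}{a(\alpha)},\tag{3}$$

$$j(\alpha)>0\ \Rightarrow\ a(\alpha)\le\tau_{g(\alpha)},\qquad j(\alpha)<B\ \Rightarrow\ a(\alpha)>\tau_{g(\alpha)}/2.\tag{4}$$

Call $\tau$ *good* if $\tau_g\le Z_g/(40\ell)$ at every gate, and $\tau_g\ge Z_g/(120\ell)$ at every gate that is a child of another gate.

**Lemma B.2.** *Let $\tau$ be good, and let $Q$ be a union of at most two sets of the form $D(\alpha)$. Write $\mathbb E_Q$ for expectation conditioned on all items of $Q$ passing. For every gate $h$:*

1. $\mathbb E_Q\widehat Z_h\le(1+\frac1{40\ell})^{|Q|}Z_h\le2Z_h$;
2. $\mathbb E\widehat Z_h=Z_h$ *and* $\mathrm{Var}\,\widehat Z_h\le Z_h^2/32$;
3. $\mathbb E_QW\le W_{\max}/8$.

**Proof.** *Part 1.* Let $\beta$ be an item at $h$. The set $Q\cup D(\beta)$ has at most $3\ell$ items, so their hash values are independent. By (3),

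$$a(\beta)\Pr\nolimits_Q[\beta\text{ survives}]=w(\beta)\prod_{\gamma\in D(\beta)\cap Q}2^{j(\gamma)}.\tag{5}$$

Among the items of $D(\beta)\cap Q$ with positive level, let $A(\beta)$ be those that are maximal under the subtree relation. The sets $D(\alpha)$ for $\alpha\in A(\beta)$ are disjoint and lie in $D(\beta)\cap Q$. They cover all items of positive level in that set. By (3) and (4), the product in (5) therefore equals

$$\prod_{\alpha\in A(\beta)}\frac{a(\alpha)}{w(\alpha)}\ \le\prod_{\alpha\in A(\beta)}\frac{\tau_{g(\alpha)}}{w(\alpha)}.$$

Group the items $\beta$ by $A(\beta)$ and apply Lemma B.1 to each group:

$$\mathbb E_Q\widehat Z_h\le Z_h\sum_{A\subseteq Q}\prod_{\alpha\in A}\frac{\tau_{g(\alpha)}}{Z_{g(\alpha)}}\le\Big(1+\frac1{40\ell}\Big)^{|Q|}Z_h.$$

Since $|Q|\le2\ell$, this is at most $2Z_h$.

*Part 2.* The mean follows from (3). By (3) and Part 1,

$$\mathbb E\widehat Z_h^2=\sum_{\alpha:\,g(\alpha)=h}w(\alpha)\,\mathbb E_{D(\alpha)}\widehat Z_h\le e^{1/40}Z_h^2\le\tfrac{33}{32}Z_h^2.$$

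*Part 3.* Let $g$ be a child of some gate, and let $n_g$ be its number of survivors. By (4), at most $240\ell\widehat Z_g/Z_g$ survivors have level below $B$. There are at most $2^B$ items of level $B$ at $g$. At most two of them lie in $Q$, and each of the others passes with conditional probability $2^{-B}$. Hence $\mathbb E_Qn_g\le480\ell+3\le500\ell$.

A leaf contributes $1$ to the work, and a union gate contributes at most $500\ell$ per wire in expectation. Now let $\beta_0,\beta_1$ be items at the children $g_0,g_1$ of a product gate. The sets $D(\beta_0)$ and $D(\beta_1)$ are disjoint and have at most $\ell$ items in total. So the two survival events are independent under the conditioning. Summing over pairs gives

$$\mathbb E_Q[n_{g_0}n_{g_1}]=\mathbb E_Qn_{g_0}\cdot\mathbb E_Qn_{g_1}\le(500\ell)^2.$$

Altogether, $\mathbb E_QW\le N(500\ell)^2$. ∎

**Lemma B.3.** *Calibrate returns good thresholds with probability at least $7/8$.*

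**Proof.** Suppose that every median at heights below $d$ lies in $[Z_g/2,3Z_g/2]$. Then the thresholds used at stage $d$ are good for the restricted circuit.

Fix $g$ of height $d$, and apply Lemma B.2 with $Q=\varnothing$. By Markov's inequality, a sweep overflows with probability at most $1/8$. By Chebyshev's inequality, $|\widehat Z_g-Z_g|>Z_g/2$ with probability at most $1/8$. By Hoeffding's inequality, the median misses $[Z_g/2,3Z_g/2]$ with probability at most $e^{-R/8}\le1/(8N)$.

A union bound over the first gate whose median misses its interval completes the proof. ∎

### B.3 Proof of Theorem 4.1

Let $K_\tau$ be the transition matrix for fixed $\tau$. Let $I_x$ indicate that $x$ survives, and let $J$ indicate that $W\le W_{\max}$. Note that $J$ and $\widehat Z_o$ are functions of $(\tau,\xi)$ alone. By (3), for $x\ne y$,

$$w(x)K_\tau(x,y)=a(x)\,a(y)\,\mathbb E\Big[\frac{I_xI_yJ}{\widehat Z_o}\Big].\tag{6}$$

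The expectation is over an unconditioned $\xi$, with $0/0=0$. The right side is symmetric in $x$ and $y$, so $K_\tau$ is reversible with respect to $\pi$ for *every* $\tau$. Calibration does not depend on $x$, so $K=\mathbb E_\tau K_\tau$ is reversible too.

For $x=y$, equation (6) holds with "$\ge$" in place of "$=$". Now let $\tau$ be good, take any $x,y\in F$, and put $Q=D(x)\cup D(y)$. Then

$$K_\tau(x,y)\ \ge\ a(y)\Pr\nolimits_{D(x)}[y\text{ survives}]\cdot\mathbb E_Q\big[J/\widehat Z_o\big]\ \ge\ w(y)\,\mathbb E_Q\big[J/\widehat Z_o\big],$$

where the second inequality is (5) applied with conditioning set $D(x)$.

By Lemma B.2 and Markov's inequality, $\Pr_Q[\widehat Z_o>4Z]\le1/2$ and $\Pr_Q[J=0]\le1/8$. Hence $K_\tau(x,y)\ge\frac3{32}\pi(y)$. Lemma B.3 then gives

$$K(x,y)\ge\tfrac78\cdot\tfrac3{32}\,\pi(y)\ge\pi(y)/16.$$

The total variation bound follows from the usual Doeblin coupling. ∎

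### B.4 Proof of Theorem 4.2

**Exact sampling.** One step uses $\ell R+1$ polynomials, which are described by $r:=3\ell B(\ell R+1)$ bits. Put

$$\eta=2^{-(r+2B)},\qquad t=16(r+3B).$$

Find a maximum-weight $x_0\in F$ by evaluating the circuit with maxima and products, and parse it. Since $|F|\le2^B$, we have $\pi(x_0)\ge2^{-B}$. Let $\nu=K^t(x_0,\cdot)$. By Theorem 4.1, for every $y\in F$,

$$\frac{\nu(y)}{\pi(y)}=\frac{K^t(y,x_0)}{\pi(x_0)}\le1+2^B(15/16)^t\le1+\eta.$$

Thus $\rho:=(\pi-(1-\eta)\nu)/\eta$ is a probability distribution.

With probability $1-\eta$, the sampler runs $t$ steps from $x_0$ and returns the result. With probability $\eta$, it computes $\rho$ explicitly and samples from it. The output law is $(1-\eta)\nu+\eta\rho=\pi$.

It remains to bound the cost of computing $\rho$. Let $C=\widetilde O(NT)$ bound the cost of one step. Enumerating and parsing all derivations from $o$ yields $F$ and $\pi$. Enumerating all $2^r$ tuples of polynomials yields the off-diagonal entries of $K$ through (6), and these determine the diagonal. Then $t$ vector–matrix products yield $\nu$.

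All of this costs $O(2^{r+2B}(C+t))$, and it happens with probability $\eta$. The expected total time is $O(tC)=\widetilde O(NT)$.

**Estimation.** Calibrate once, and then average $\widehat Z_o$ over $m=\lceil\varepsilon^{-2}\rceil$ independent unconditioned sweeps. Give these sweeps a joint work budget of $mW_{\max}$ in place of individual budgets, and return $0$ if it is exceeded.

Calibration fails with probability at most $1/8$. For good thresholds, the budget is exceeded with probability at most $1/8$. The average of the completed sweeps misses $(1\pm\varepsilon)Z$ with probability at most $1/32$. The total failure probability is below $1/3$, so the median of $O(\log(1/\delta))$ independent repetitions suffices. ∎

## Appendix C: Proofs for Section 5

For each model space we build a circuit and a parser, and then apply Theorem 4.2. Products of several factors stand for chains of binary product gates. Each circuit can be constructed by memoized recursion from its output gate within the stated time.

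### C.1 Equivalence Classes

**Proof of Theorem 5.1.** The ground set consists of the nonempty subsets of $V$, and the leaves generate the sets $\chi(v,P)$. Let $\Gamma(v)$ be the neighborhood of $v$ in $H$. For $A\subseteq\Gamma(v)$, and for nonempty $U$ that is connected in $H$, define

$$\mathrm{Par}(v,A)=\{\chi(v,A)\}\cup\bigcup_{u\in A}\mathrm{Par}(v,A\setminus\{u\}),$$

$$\mathrm{Net}(U)=\bigcup_{v\in U}\Big(\mathrm{Par}(v,\Gamma(v)\cap U)\times\prod_{U'}\mathrm{Net}(U')\Big).$$

Here $U'$ ranges over the components of $H[U\setminus\{v\}]$. The output is the product of $\mathrm{Net}(U)$ over the components $U$ of $H$.

*Correctness.* Every ground element in the support of $\mathrm{Par}(v,\cdot)$ contains $v$. Every ground element in the support of $\mathrm{Net}(U')$ is a nonempty subset of $U'$. So the factors of each product have disjoint supports.

The gate $\mathrm{Par}(v,A)$ generates $\{\chi(v,P):P\subseteq A\}$. Every DAG has a sink, so by induction $\mathrm{Net}(U)$ generates the sets $\chi(G)$ for all DAGs $G$ on $U$ with skeleton inside $H$. The output family thus has exactly one member per class, and that member has the required weight.

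Since $2^{|\Gamma(v)|}\le\mathrm{conn}(H)$, we have $N\le\mathrm{conn}(H)\,\mathrm{poly}(n)$. Also $\ell=O(n^2)$.

*Parser.* At $\mathrm{Par}(v,A)$ with the set $\chi(v,P)$, choose the leaf if $P=A$. Otherwise remove the least element of $A\setminus P$. At $\mathrm{Net}(U)$ with the set $\chi(G)$, choose the least $v$ that is a sink of *some* DAG equivalent to $G$. This choice depends only on $\chi(G)$.

To compute it, let $G^v$ be the DAG obtained from $G$ by directing all edges at $v$ into $v$. We claim that $v$ is a sink of some equivalent DAG if and only if $G^v$ is equivalent to $G$.

The "if" direction is immediate. Conversely, let $G'$ be equivalent to $G$ and have sink $v$. The parent set of $v$ in $G'$ is its neighborhood $P$ in the common skeleton. Moreover,

$$\chi(G'-v)=\{S\in\chi(G):v\notin S\}=\chi(G-v).$$

Hence $\chi(G^v)=\chi(G-v)\cup\chi(v,P)=\chi(G')$, which proves the claim.

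The Verma–Pearl criterion tests this equivalence in polynomial time. The parser reads $G$ from the leaves of the given derivation, finds $v$, and continues with $G^v$. So $T=\mathrm{poly}(n)$.

For DAGs with arbitrary local weights, use singleton leaves $\{(v,P)\}$ and choose the least sink. ∎

**Proof of Proposition 5.2.** Pick a uniformly random nonempty $S^\star\subseteq V$. Set $\varphi(S^\star)=M:=9\cdot2^{n^2}$, and set $\varphi=1$ elsewhere.

At most one family of a DAG can equal $S^\star$. So every class has weight $M$ or weight at most $1$, and every DAG of weight $M$ has $S^\star$ as a family. A star directed into one vertex of $S^\star$ from the others has weight $M$. There are at most $2^{n^2}$ classes, so the classes of weight $M$ carry posterior mass at least $9/10$.

With probability at least $4/5$, therefore, $S^\star$ is among the $n$ families of the output. But the probability of achieving this within $q$ queries is at most $(q+n)/(2^n-1)$. So the expected number of queries is $\Omega(2^n)$. ∎

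### C.2 Decomposable Models

We use two standard facts. Gluing two graphs along a common clique preserves chordality, and it preserves treewidth at most $k$. A graph has treewidth at most $k$ if and only if it has a chordal supergraph whose cliques have size at most $k+1$. The following lemma is also well known.

**Lemma C.1.** *In a chordal graph, let $X$ be a clique and let $U$ be a nonempty connected set disjoint from $X$. If every vertex of $X$ has a neighbor in $U$, then some $u\in U$ is adjacent to all of $X$.*

**Proof.** Take $u_0\in U$ with the most neighbors in $X$, and suppose it misses some $c\in X$. Let $u_0,\dots,u_r$ be a shortest path in $U$ from $u_0$ to a neighbor of $c$.

Let $c'\in X$ be adjacent to $u_0$, and let $u_i$ be its last neighbor on the path. If $i<r$, then $c',u_i,\dots,u_r,c$ is a chordless cycle of length at least $4$. So $u_r$ is adjacent to every such $c'$, and also to $c$. This contradicts the choice of $u_0$. ∎

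**Proof of Theorem 5.4.** Let $X$ and $U\ne\varnothing$ be disjoint. Consider the chordal graphs on $X\cup U$ in which $X$ is a clique. Encode each by its complete sets that meet $U$, which is an injective encoding. Call the resulting family $\mathrm{Ch}(X,U)$. We claim that it is the union of the following families.

1. $\mathrm{Ch}(X,U')\times\mathrm{Ch}(X,U\setminus U')$, for $\varnothing\ne U'\subsetneq U$.
2. $\mathrm{Ch}(X\setminus\{c\},U)$, for $c\in X$.
3. $\{\chi(u,X)\}\times\mathrm{Ch}(X\cup\{u\},U\setminus\{u\})$, for $u\in U$. The second factor is omitted if $U=\{u\}$.

The factors of each product have disjoint supports. Families 1 and 2 lie in $\mathrm{Ch}(X,U)$ by gluing along a clique, and family 3 lies in it by definition.

The reverse inclusion and the parser come from the same rule.

- If $U$ is disconnected, use family 1 with $U'$ the component of $\min U$.
- Otherwise, if some $c\in X$ has no neighbor in $U$, use family 2 with the least such $c$.
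- Otherwise, use family 3 with the least $u$ given by Lemma C.1.

The output gate is $\mathrm{Ch}(\varnothing,V)$. There are at most $4^n$ triples $(X,U',U\setminus U')$, so $N=4^n\mathrm{poly}(n)$. A derivation uses each of rules 1 and 3 at most $n$ times, and uses rule 2 at most $n$ times in a row. So $\ell$ and $T$ are polynomial in $n$. ∎

### C.3 Bounded Treewidth

The ground set now consists of the pairs $(v,P)$, with weights $w_v(P)$.

**Tasks.** A *task* is a tuple $t=(X,\prec,Y,m)$. Here $X\subseteq V$ has at most $k+1$ vertices, $\prec$ is a linear order on $X$, $Y\subseteq X$, and $m\ge0$ is an integer. The size $|t|:=|Y|+m$ must be positive.

For $U\subseteq V\setminus X$ with $|U|=m$, let $\mathcal G(t,U)$ be the set of assignments of parent sets $P_v\subseteq(X\cup U)\setminus\{v\}$ to the vertices $v\in Y\cup U$ that satisfy two conditions:

- the assigned arcs, together with the arcs of $\prec$, form an acyclic graph;
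- the graph on $X\cup U$ obtained by making $X$ and every family a clique has treewidth at most $k$.

The networks we want form $\mathcal G(t_0,V)$, where $t_0$ has $X=\varnothing$ and $m=n$. There are four moves on a task.

- **Emit.** If $m=0$ and $Y=\{v\}$, finish with a pair $(v,P)$, where $P\subseteq\{u\in X:u\prec v\}$.
- **Drop.** Remove from $X$ a vertex that is not in $Y$.
- **Pull.** If $|X|\le k$, move some $u\in U$ into $X$ and $Y$, at any position of $\prec$, and decrease $m$ by one.
- **Split.** Replace $t$ by two tasks with the same $(X,\prec)$, dividing $Y$ and $U$ between them.

Given an assignment, link two assigned vertices if their families share a vertex of $U$. Call the connected components of this relation *blocks*.

**Lemma C.2.** *An assignment lies in $\mathcal G(t,U)$ if and only if some move produces it from valid assignments for the resulting tasks.*

**Proof.** We first check that the moves produce only valid assignments. This is clear for Emit, and Pull only strengthens both conditions. Drop and Split glue graphs along a clique, so the treewidth stays at most $k$. In each glued part, every directed path between vertices of $X$ goes forward in $\prec$, so no cycle is created.

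Conversely, take $x\in\mathcal G(t,U)$. If $x$ has several blocks, then Split applies, because both conditions pass to subgraphs. If it has one block and $U=\varnothing$, then $|Y|=1$ and Emit applies.

Suppose it has one block and $U\ne\varnothing$. Then every family meets $U$, and $U$ is connected in the graph of the second condition. If some $c\in X$ lies in no family, then $c\notin Y$ and Drop applies.

Otherwise every vertex of $X$ has a neighbor in $U$. Apply Lemma C.1 to a chordal supergraph with cliques of size at most $k+1$. It gives $u\in U$ such that $X\cup\{u\}$ is a clique of that supergraph. So $|X|\le k$, and Pull applies, with $u$ placed according to a topological order of the graph in the first condition. ∎

**Proof of Theorem 5.3.** Listing all ways to divide $U$ would cost $3^n$. We avoid this by keeping a stack of tasks that draw their vertices from a common pool.

*Gates.* A gate is a pair $(L,U)$, where $L=(t_1,\dots,t_d)$ is a nonempty list of tasks. We require that the sets $Y_i$ are disjoint, that $U$ avoids every $X_i$, that $|U|=\sum_im_i$, and that

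$$|t_i|+\dots+|t_d|\le n/2^{i-1}\quad\text{for all }i.\tag{7}$$

Its intended family is

$$F(L,U)=\bigcup_{\substack{U=U_1\sqcup\dots\sqcup U_d\\ |U_i|=m_i}}\ \prod_{i=1}^d\mathcal G(t_i,U_i).$$

The output gate is $((t_0),V)$. Each gate $(L,U)$ is a union over the moves on its last task $t_d$:

- Emit gives the product of a leaf $\{(v,P)\}$ with the gate $((t_1,\dots,t_{d-1}),U)$, or just the leaf if $d=1$.
- Drop and Pull modify $t_d$. Pull takes its vertex from the pool $U$.
- Split divides $Y_d$ and the *number* $m_d$, and places the smaller task last.

All moves preserve the requirements, including (7). The factors in Emit have disjoint supports, because no remaining task assigns $v$.

Any sequence of moves has at most $n$ Emits, $n$ Pulls and $n$ Splits, and at most $k+1$ consecutive Drops. So the circuit is acyclic and $\ell=O(nk)$. By Lemma C.2 and induction, each gate generates $F(L,U)$.

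By (7), $d\le1+\log_2n$. There are $n^{O(k)}$ tasks and $n^{O(k)}$ moves per gate, so $N=2^nn^{O(k\log n)}$.

*Parser.* Choose the first child whose family contains $x$. For this, it suffices to decide whether an assignment $x$ on $U\cup\bigcup_iY_i$ belongs to $F(L,U)$.

Form the blocks of $x$ with respect to the whole pool $U$. In any valid partition, a family of task $i$ meets $U$ only inside $U_i$. So each block belongs to a single task.

Say that a block $b$ *fits* $t_i$ if $b\setminus U\subseteq Y_i$ and the restriction of $x$ to $b$ lies in

$$\mathcal G\big((X_i,\prec_i,b\setminus U,|b\cap U|),\ b\cap U\big).$$

By restriction and the validity of Split, $x\in F(L,U)$ if and only if the blocks can be given to tasks that they fit, with task $i$ receiving exactly $m_i$ vertices of $U$.

Testing a fit requires containment and acyclicity checks, and a treewidth test that takes time $O(n^{k+2})$ (Arnborg et al., 1987). A dynamic program over the at most $(n+1)^d$ count vectors then decides whether the blocks can be distributed. Hence $T=n^{O(k+\log n)}$, and Theorem 4.2 gives the stated bound. ∎
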